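# Approximating the Collatz–Wielandt Number and Solving Perfect Information Stochastic Games in Nearly Linear Time by Randomized Sorting of the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akian, Gaubert, Qu and Saadi (2019) characterized the best contraction rate of a Shapley operator, over all weighted sup-norms, as a Collatz–Wielandt number. We show that this rate can be attained algorithmically. For an input of size $m$, we compute the largest spectral radius over all policies within a factor $1+\epsilon$, together with a norm achieving it, in time $\tilde O(m/\epsilon)$. The bound does not involve the condition number of the weights, which may be exponential. As a consequence, games with general discount factors, and mean payoff games with a renewal state, are solved to high precision in time $\tilde O(mK)$, where $K$ is the inverse spectral gap. In the mean payoff case, $K$ is at most the maximal hitting time, and it can be smaller by a factor of the order of the number of states. The method is a randomized quicksort of the states along an unknown Lyapunov function, combined with variance reduced value iteration.

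## I. Introduction

**Context.** Value iteration converges geometrically when the Shapley operator contracts in a weighted sup-norm. Akian, Gaubert, Qu and Saadi [1] identified the best rate obtainable in this way. When all actions are useful in their sense, it is
$$\lambda^\star=\max_{\sigma,\tau}\rho(M^{\sigma\tau}),$$
the largest spectral radius of the nonnegative matrices attached to pairs of policies. This number is also the joint spectral radius of a family of matrices with independent rows [3], and the optimal growth rate in risk-sensitive control [4].

The algorithms of [1] do not run at this rate. Their weights are the expected hitting times of a renewal state, and their cost is polynomial in the largest hitting time $H$. With $n$ states, the quantity $K=1/(1-\lambda^\star)$ satisfies $K\le H\le nK$. In systems with a drift, such as stable queues, $K$ is bounded while $H$ is of order $n$. The difficulty is that good weights may then range over a factor $e^{\Omega(n)}$, and power iteration needs $\Omega(n)$ sweeps to build them.

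**Contribution.** Let $E$ be the set of state-action triples, and let $m$ be $|E|$ plus the number of nonzero transition coefficients. Put
$$\mathcal W(K)=\min\{mK,\ m+|E|K^2\}.$$
We prove three results.

1. The number $\lambda^\star$, and a norm achieving it, can be approximated within a factor $1+\epsilon$ in time $\tilde O(\mathcal W(1/\epsilon))$ (Theorem 1).
2. Every perfect information game with $\lambda^\star<1$ can be solved to high precision in expected time $\tilde O(\mathcal W(K))$. Individual discount factors may exceed one (Theorem 2).
3. The same bound holds for mean payoff games with a renewal state (Theorem 3).

For a constant discount factor $\gamma$, one has $K=1/(1-\gamma)$. The two terms of $\mathcal W$ are then the cost of value iteration and the cost of truncated variance reduced value iteration for Markov decision processes [5]. So these bounds remain valid with the spectral radius in place of the discount factor, although no contracting norm is given.

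**Comparison with other approaches.** The number $\lambda^\star$ can be computed by convex programming [3], [6], by the spectral simplex method [7], or by damped power iteration [8]. To our knowledge, no nearly linear bound was available for it, even at fixed accuracy. For a single matrix, Ahmadinejad, Jambulapati, Saberi and Sidford [9] reach high precision with a cost depending on the logarithm of a condition number. Their method relies on linear solvers.

For mean payoff games, [1] gives the bound $\tilde O(n|E|+|E|H^5)$, and ordinary value iteration after the same reduction gives $\tilde O(mH)$. Policy iteration is strongly polynomial when $K$ is bounded [2], but it solves a linear system at each step. The recent algorithm of [10] needs no ergodicity assumption and takes quasipolynomial time.

When each row has a single nonzero entry, finding the weights is the negative-weight shortest path problem, solved in nearly linear time by Bernstein, Nanongkai and Wulff-Nilsen [11]. We borrow from them the plan of scaling, decomposing, and gluing potentials. Bottom-up gluing appears in [12], and overlapping directed decompositions in [13], [14]. These decompositions grow balls both forward and backward. In a controlled chain, the forward ball would require a different policy for each target, so it is not given by one dynamic programming equation.

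Our main new idea avoids forward balls. A backward ball bounds the unknown Lyapunov function from below. Inside this ball, a few sweeps of block value iteration remove all the states lying below its center. This is enough to run a quicksort.

We also use exponential radii [15], a halving argument related to Cohen's least-element lists [16], the threshold decay of entrywise linear solvers [17], [18], and the recursive sampling of small increments of [5].

Section II fixes the notation. Section III gives an entrywise solver for discounted games. Section IV constructs a contracting norm. Section V proves the main theorems, and Section VI discusses examples and limitations.

## II. Dynamic programming operators

### A. Shapley operators with general discount factor

The state space is $S=\{1,\dots,n\}$. In state $i$, player Min chooses an action $a$, and then player Max chooses an action $b$. We denote by $E_i$ the finite nonempty set of triples $k=(i,a,b)$, and by $E$ the union of these sets. Each triple has a reward $r_k$, with $|r_k|\le R$, and a nonnegative row vector $M_k$. This row is the product of a discount factor and a transition probability, and its sum may exceed one. Set
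$$T_i(v)=\min_a\max_b\{r_{(i,a,b)}+M_{(i,a,b)}v\},\qquad T_i^{\max}(x)=\max_{k\in E_i}M_kx .$$

Inequalities, products, quotients and square roots of vectors are entrywise. We write $x\gg0$ when all entries are positive, and $\mathbf 1_X$ for the indicator of $X$. A vector defined on a subset of $S$ is extended by zero.

The map $F=T^{\max}$ is monotone, positively homogeneous and subadditive. It satisfies
$$T(v)-T(v')\le F(v-v'),\qquad F(\sqrt{xz})\le\sqrt{F(x)F(z)}\quad(x,z\ge0),\tag{1}$$
the second inequality by Cauchy–Schwarz. Its Collatz–Wielandt number is
$$\operatorname{cw}(F)=\inf\{\lambda>0:\ F(\psi)\le\lambda\psi\ \text{for some }\psi\gg0\}.$$
It equals $\max_{\sigma,\tau}\rho(M^{\sigma\tau})$ [1, Thm. 2].

If $F(\psi)\le\lambda\psi$, then $T$ is $\lambda$-Lipschitz for the norm $\max_i|x_i|/\psi_i$. The *h-transform* $v\mapsto\psi^{-1}T(\psi v)$ is then a Shapley operator with the same sparsity pattern and with row sums at most $\lambda$.

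If $\operatorname{cw}(F)<1$, then $T$ has a unique fixed point $v^\star$, the value of the game. The equation $\varphi^\star=\mathbf 1+F(\varphi^\star)$ also has a unique solution, and $|v^\star|\le R\varphi^\star$.

**Lemma 1.** *Suppose that $\operatorname{cw}(F)\le1-1/K$.*

*(a) If $y\le T(y)$ and $T(w)\le w$, then $y\le w$.*

*(b) If $w\ge0$, $F(w)\le w$ and $d\le w+F(d)$, then $d\le nKw$.*

*Proof.* (a) The iterates of $y$ increase to $v^\star$, and those of $w$ decrease to $v^\star$.

(b) Choose one row per state to form a matrix $M$ with $Md=F(d)$. Then $G=(I-M)^{-1}$ is nonnegative, $d\le Gw$, and $G_{jj}\le\rho(G)\le K$. Fix $j$ with $w_j>0$. The $j$th column $g$ of $G$ satisfies $g=Mg$ outside $j$. The vector $G_{jj}w/w_j$ is a supersolution of these equations and has the same $j$th entry. By (a) on $S\setminus\{j\}$, we get $G_{ij}w_j\le G_{jj}w_i\le Kw_i$. Sum over $j$. ∎

### B. Mean payoff problem

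Here every row is a probability vector $P_k$. A state $c$ is a *renewal state* if it is reached almost surely from every state under every pair of policies. Let $F_{(c)}$ be the map $T^{\max}$ with column $c$ replaced by zero.

We use the following facts from [1, Lemma 2 and Thm. 4]. The state $c$ is a renewal state if and only if $\operatorname{cw}(F_{(c)})<1$. The solution of $\varphi^\star=\mathbf 1+F_{(c)}(\varphi^\star)$ is then the vector of maximal expected hitting times of $c$. The equation
$$T(v^\star)=\chi^\star\mathbf 1+v^\star,\qquad v_c^\star=0\tag{2}$$
has a unique solution, and $\chi^\star\in[-R,R]$ is the mean payoff.

Put $H=\|\varphi^\star\|_\infty$ and $K=1/(1-\operatorname{cw}(F_{(c)}))$. Then
$$K\le H\le nK.\tag{3}$$
The first inequality follows from $F_{(c)}(\varphi^\star)\le(1-1/H)\varphi^\star$. The second is Lemma 1(b) with $w=\mathbf 1$.

### C. Model of computation

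We count arithmetic operations, comparisons, evaluations of $\exp$, $\ln$ and integer parts, and uniform random draws. We are given $U\ge1$ such that all $M_{kj}\le e^U$. The notation $\tilde O$ hides powers of the logarithms of $m$, $U$, $K$, and the accuracy and confidence parameters.

## III. Entrywise variance reduced value iteration

In this section, the rewards are nonnegative and the row sums are at most $1-\eta$, with $\eta\in(0,1)$. The fixed point $y^\star$ may have entries of very different magnitudes, so we seek a small *relative* residual.

Let $\xi\in(0,1)$ and $\theta_0\ge0$. Put $J=\lceil\log_2(4/(\eta\xi))\rceil$ and $N=C\eta^{-1}\ln(2m/(\eta\xi))$, where $C$ is a large absolute constant.

**Algorithm 1: Solve$(T,\xi,\theta_0)$.** Start with $y=0$ and all states free. Repeat the following phase.

1. Let $\Theta$ be the largest residual $T_i(y)-y_i$ of a free state. If there is no free state, or if $\Theta\le\theta_0$, return $y$. Otherwise put $\theta=\Theta/4$. The estimates $q_k$ start from the exact values $r_k+M_ky$.
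2. While a free state $j$ has $\min_a\max_bq_{(j,a,b)}-y_j\ge3\theta/2$, raise $y_j$ by $\theta$. After each raise, independently for each $k$, add $\theta M_{kj}/p_{kj}$ to $q_k$ with probability $p_{kj}=\min(1,NM_{kj})$. Interrupt the phase if a state is raised more than $4/\eta$ times.
3. Restore the exact values $q_k$. Accept the phase if it was not interrupted, $y\le T(y)$, and all free residuals are at most $\Theta/2$. Otherwise undo it and try again.
4. Freeze the states that were first raised $J$ accepted phases before the present one.

Let $c_j$ be the number of nonzero entries in column $j$, and let $\mu_j=\sum_kM_{kj}$.

**Proposition 1.** *Algorithm 1 returns $y\ge0$ such that*
$$y\le T(y)\le(1+\xi)y+\theta_0\mathbf 1.\tag{4}$$
*Apart from initialization, its expected time is*
$$\tilde O\Big(1+\sum_{j:\ y_j^\star\ge\theta_0/4}\big(c_j+\eta^{-1}+\min\{c_j/\eta,\ \mu_j/\eta^2\}\big)\Big).\tag{5}$$
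*Its total expected time is $\tilde O(\mathcal W(1/\eta))$.*

*Proof.* Number the accepted phases. We have $\Theta_{t+1}\le\Theta_t/2$, and phase $t$ increases every entry by at most $\Theta_t/\eta$. A state $i$ first raised in phase $t$ has $y_i\ge\Theta_t/4$. When it is frozen, its residual is at most $\Theta_{t+J}/2$. Later phases add at most $(1-\eta)\Theta_{t+J}/\eta$. Its final residual is therefore at most
$$\Theta_{t+J}/\eta\le2^{2-J}y_i/\eta\le\xi y_i .$$
The free states end with residual at most $\theta_0$. This proves (4). Each accepted phase raises some state, so there are at most $n(J+1)$ of them.

We next bound the probability of rejection. As long as all estimates have error at most $\theta/2$, a state is raised only when its true residual is at least $\theta$. So $y\le T(y)$ is preserved. The increase $d$ of $y$ during the phase then satisfies $\|d\|_\infty\le\Theta+(1-\eta)\|d\|_\infty$, and no state is raised more than $4/\eta$ times. If the errors remain this small, the loop ends with free residuals below $2\theta$, and the phase is accepted.

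Stop the process when some error first exceeds $\theta/2$. The error in $q_k$ is a martingale with increments at most $\theta/N$ in absolute value. Its predictable quadratic variation is at most
$$\sum_j\frac4\eta\,\frac{\theta^2M_{kj}}N\le\frac{4\theta^2}{\eta N}.$$
For increments bounded by $a$ and variation bounded by $V$, Freedman's inequality [19] bounds the probability of ever deviating by $x$ by $2\exp(-x^2/(2V+2ax/3))$. Hence the rejection probability is at most $2|E|e^{-\eta N/40}$. A trial costs $\tilde O(m/\eta)$, so for $C$ large the rejected trials cost $\tilde O(1)$ in expectation altogether.

It remains to count the cost of accepted phases. Heaps maintain the minima, maxima and residuals at logarithmic cost per change. In column $j$, group the probabilities $p_{kj}$ into dyadic classes, with a single class for those below $1/m$. Geometric skipping and rejection within each class select the entries in expected time $O(\log m+\sum_kp_{kj})$. Moreover, $\sum_kp_{kj}\le\min\{c_j,N\mu_j\}$. Step 3 scans only the columns of raised states.

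Each state is raised in at most $J+1$ accepted phases. Such a state has $y_j^\star\ge y_j\ge\theta_0/4$ by Lemma 1(a). This proves (5). The last claim follows from $\sum_j\mu_j\le|E|$. ∎

When $\theta_0=0$, property (4) is invariant under h-transforms. So the solver applies to any operator with nonnegative rewards for which we know $\phi\gg0$ with $T^{\max}(\phi)\le(1-\eta)\phi$.

## IV. Construction of a contracting norm

Throughout this section, $\alpha>0$ and $F$ is a map of the form $T^{\max}$ satisfying the following assumption.

**Assumption 1.** $F(\mathbf 1)\le e^{-\alpha/8}\mathbf 1$ and $\operatorname{cw}(F)<e^{-2\alpha}$.

We shall find weights with the better rate $e^{-\alpha/4}$. Here $\tilde O$ also hides powers of $\log(\alpha+1/\alpha)$. Set
$$\Lambda^\star=1+n\big(\alpha+\ln(1+1/\alpha)\big),\qquad t^\star=\lceil\log_2\Lambda^\star\rceil,$$
$$\eta=\frac{\min(1,\alpha)}{16t^\star},\qquad \beta_t=\frac\alpha2-(2t+1)\eta .$$
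Then $1-e^{-\alpha/8}\ge\eta$, and $\beta_t\ge\alpha/4$ for $0\le t\le t^\star$.

**Lemma 2.** *There is $\psi\gg0$ with $F(\psi)\le e^{-\alpha}\psi$ and $\max\psi/\min\psi<e^{\Lambda^\star}$.*

*Proof.* Take $\psi^0\gg0$ with $F(\psi^0)\le e^{-2\alpha}\psi^0$. Let $A=1/(e^{-\alpha}-e^{-2\alpha})$, so that $0<\ln A\le\alpha+\ln(1+1/\alpha)$. Sort the entries of $\psi^0$, and reduce to $A$ every consecutive ratio exceeding $A$. The resulting vector $\psi$ satisfies
$$\psi_j/\psi_i\le\psi^0_j/\psi^0_i+1/A$$
for all $i,j$, since a ratio can increase only to a value at most $1/A$. The row sums are at most one, so $F(\psi)\le(e^{-2\alpha}+1/A)\psi=e^{-\alpha}\psi$. ∎

We fix this vector $\psi$. It is used only in the analysis.

To account for costs, let $d_v$ be the sum of $|E_v|$, of $c_v$, and of the number of nonzero entries in the rows of $E_v$. Define either $\pi_v=d_v/\eta$ for all $v$, or $\pi_v=d_v+(|E_v|+\mu_v)/\eta^2$ for all $v$, whichever has the smaller sum. Then
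$$\sum_v\pi_v=O(\mathcal W(1/\eta)).$$
Consider a problem built from the rows of the states in a set $Y$, rescaled to have row sums at most $1-\eta/2$. By Proposition 1, solving it costs $\tilde O(\sum_{v\in Y}\pi_v)$ in expectation.

### A. Covers

For $Y\subseteq S$ and $x\ge0$, let $\mathcal H_Yx$ be the unique vector $z$ with $z=x$ outside $Y$ and $z=F(z)$ on $Y$. By Lemma 1(a), for $w\ge0$,
$$F(w)\le w\ \text{on }Y\ \text{ and }\ x\le w\ \text{outside }Y\quad\Longrightarrow\quad\mathcal H_Yx\le w.\tag{6}$$
It follows that $\mathcal H_Y$ is monotone, positively homogeneous and subadditive, and that $\mathcal H_Y\mathbf 1\le\mathbf 1$.

**Definition 1.** A *cover* of $X$ is a list $\mathcal C=(Y_1,\dots,Y_p)$ of subsets of $X$, which may overlap. We write $\mathcal H_{\mathcal C}=\mathcal H_{Y_p}\circ\dots\circ\mathcal H_{Y_1}$. The *defect* of the cover is $\|\mathcal H_{\mathcal C}\mathbf 1_X\|_\infty$.

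The defect measures the error left by one sweep of block Gauss–Seidel iteration. The list $(X)$ has defect zero.

**Lemma 3.**

*(a) Let $h\ge0$ satisfy $F(h)\le h$ on $X$. Let $X_0,X_1\subseteq X$ be such that $h\ge1$ on $X\setminus X_0$ and $h\le\varepsilon$ on $X\setminus X_1$. Then $(X_0,X_1)$ is a cover of $X$ with defect at most $\varepsilon$.*

*(b) Replacing a member $Y$ of a cover by a cover of $Y$ with defect $\varepsilon$ increases the defect by at most $\varepsilon$.*

*(c) Intersecting all members of a cover of $S$ with a set $B$ gives a cover of $B$ with no larger defect.*

*Proof.* (a) By (6), $\mathcal H_{X_0}\mathbf 1_X\le h$. This vector vanishes outside $X$, so it is at most $\varepsilon$ outside $X_1$. Apply (6) again with $w=\varepsilon\mathbf 1$.

(b) Let $\mathcal C'$ be the cover of $Y$, and let $0\le x\le\mathbf 1$. We have $x\le\mathcal H_Yx+\mathbf 1_Y$, and $\mathcal H_Yx$ is fixed by $\mathcal H_Z$ for every $Z\subseteq Y$. Hence $\mathcal H_{\mathcal C'}x\le\mathcal H_Yx+\varepsilon\mathbf 1$. The subsequent operators do not increase the additive term $\varepsilon\mathbf 1$.

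(c) If $0\le x\le x'$ and $x$ vanishes outside $B$, then $\mathcal H_{Y\cap B}x\le\mathcal H_Yx'$ by (6). The left side also vanishes outside $B$. Conclude by induction along the list. ∎

**Definition 2.** For $t\ge1$, a *$t$-cover* is a cover $\mathcal C_t$ of $S$ with defect at most $\exp(-2^t)$, in which each member $Y$ comes with a certificate. A certificate is a vector $\phi$, positive on $Y$ and zero elsewhere, such that $F(\phi)\le e^{-\beta_{t-1}}\phi$ on $Y$.

Let $\nu_t(v)$ be the number of members of $\mathcal C_t$ containing $v$. It is at least one, since the defect is below one. Put $\nu_0(v)=1$.

### B. Trapping the low states

The next procedure builds a certificate for the states of $B$ at which $\psi$ is not too far above its minimum over $B$. For $t\ge1$, it uses a $t$-cover. All its calls to Solve have $\xi=\eta$ and $\theta_0=0$.

**Algorithm 2: Trap$_t(B,\Lambda)$.** Put $u=\mathbf 1_B$ and $\varepsilon_0=\eta e^{-\Lambda}/4$. Repeat the following $L=\lceil2^{1-t}(\Lambda+1)\rceil$ times, and return $u$.

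- If $t=0$, apply Solve on $B$ to the operator
$$y\mapsto\varepsilon_0\mathbf 1+F\big(y+(e^{\alpha/2}-1)u\big),$$
and replace $u$ by $\min(u,y)$.
- If $t\ge1$, go through the nonempty intersections $Y$ of the members of $\mathcal C_t$ with $B$, in order. Apply Solve on $Y$ to the operator
$$y\mapsto\varepsilon_0\mathbf 1+e^{\beta_t+\eta}F\big(y+u\mathbf 1_{S\setminus Y}\big),$$
and replace $u$ by $\min(u,y)$ on $Y$.

For $t=0$, the row sums are at most $1-\eta$. For $t\ge1$, the h-transform by the restricted certificate makes them at most $e^{\beta_t+\eta-\beta_{t-1}}=e^{-\eta}\le1-\eta/2$. So all calls are legitimate. Each state stores the indices of the members containing it, which gives the intersections without scanning the whole cover.

**Lemma 4.** *The output satisfies $0<u\le1$ on $B$, and*
$$F_v(u)\le e^{-\beta_t}u_v\quad\text{for all }v\in B\text{ with }u_v<1,\tag{7}$$
$$u\le e^{-\Lambda}\,\psi/\min_B\psi.\tag{8}$$
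*In particular, $F(u)\le u$ on $B$. The expected time is $\tilde O(L\sum_{v\in B}\nu_t(v)\pi_v)$.*

*Proof.* The time bound follows from Proposition 1. Positivity follows from (4), since $\varepsilon_0>0$.

Property (7) holds initially. Consider an update from $u$ to $u'$. At a state whose value is unchanged, (7) is preserved because $u'\le u$. At a state where $u'_v=y_v$, monotonicity and (4) give
$$e^{\beta_t+\eta}F_v(u')\le(1+\eta)y_v .$$
For $t=0$, this uses $e^{\alpha/2}u'\le y+(e^{\alpha/2}-1)u$. Thus (7) is preserved. Where $u_v=1$, we have $F_v(u)\le F_v(\mathbf 1)\le1$.

To prove (8), put $\bar\psi=\psi\mathbf 1_B/\min_B\psi$. On $B$, we have $\bar\psi\ge1$ and $F(\bar\psi)\le e^{-\alpha}\bar\psi$.

Suppose first that $t=0$ and $u\le a\bar\psi$. Since $e^{\alpha/2}-1\le(e^\alpha-1)/2$ and $1-e^{-\alpha}\ge\eta$, the vector $(a/2+\varepsilon_0/\eta)\bar\psi$ is a supersolution of the operator passed to Solve. By Lemma 1(a), it bounds $y$. After $L$ iterations,
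$$u\le(2^{-L}+2\varepsilon_0/\eta)\bar\psi\le e^{-\Lambda}\bar\psi .$$

Suppose now that $t\ge1$. For the analysis, start from $z=\mathbf 1_B$, and replace $z$ by $\mathcal H_Yz$ whenever the algorithm processes $Y$. We claim that at all times
$$u\le w:=\sqrt{\bar\psi z}+(\varepsilon_0/\eta)\bar\psi .$$
This holds initially. When $Y$ is processed, $u$ and $w$ do not change outside $Y$. On $Y$, the new vector $z$ satisfies $F(z)=z$. By (1) and $\beta_t+\eta\le\alpha/2$, the new vector $w$ satisfies, on $Y$,
$$\varepsilon_0\mathbf 1+e^{\beta_t+\eta}F(w)\le\varepsilon_0\mathbf 1+\sqrt{\bar\psi z}+e^{-\alpha/2}(\varepsilon_0/\eta)\bar\psi\le w .$$
Lemma 1(a) gives $y\le w$ on $Y$, which proves the claim.

By Lemma 3(c) and homogeneity, the final vector $z$ is at most $\exp(-2^tL)\mathbf 1_B$. Therefore $u\le(e^{-\Lambda-1}+e^{-\Lambda}/4)\bar\psi$, and (8) follows. ∎

### C. Sorting the states

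We now use Trap$_t$ to build a $(t+1)$-cover. Put
$$\ell=\lceil\log_2(2n)\rceil,\qquad\omega=\frac1{10\ell},\qquad D=2^{t+1}+\ln\frac{50n\ell}\eta,$$
$$\kappa=\frac\omega{2D},\qquad\Delta=\frac1\kappa\ln\frac n\omega .$$

**Algorithm 3: Sort$_t(X)$.** Start with $Z=X$ and an empty list. While $Z\ne\emptyset$, perform the following steps. Then return the list.

1. Draw a pivot $s$ uniformly in $Z$. Independently, let $\zeta$ be the minimum of $\Delta$ and an exponential variable of rate $\kappa$.
2. Apply Solve on $Z$ to $y\mapsto\mathbf 1_{\{s\}}+F(y)$, with $\xi=\eta/(2n)$ and $\theta_0=\eta e^{-\zeta-D}/(4n)$.
3. Put $B=\{v:y_v\ge e^{-\zeta-D}/4\}$ and $B^\circ=\{v:y_v\ge e^{-\zeta}/4\}$.
4. Compute $u=\text{Trap}_t(B,\Delta+3D)$. Put $Y=\{v\in B:u_v<1\}$ and $X'=\{v\in B:u_v>e^{-D}\}$.
5. Insert at the front of the list the set $Y$, with certificate $u\mathbf 1_Y$, followed by the list Sort$_t(X')$.
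6. Replace $Z$ by $Z\setminus B^\circ$.

Let $g_s^Z$ be the exact solution of $g=\mathbf 1_{\{s\}}+F(g)$ on $Z$, extended by zero. It satisfies $1\le g_s^Z(s)\le1/\eta$, and it is nondecreasing in $Z$ by Lemma 1(a). We say that an iteration *touches* $v$ if
$$g_s^Z(v)\ge e^{-\zeta-2D}.$$

**Lemma 5.** *In every iteration, the following hold.*

*(a) If $g_s^Z(v)\ge e^{-\zeta}$, then $v\in B^\circ$. In particular, $s\in B^\circ$. Every state of $B$ is touched.*

*(b) The list $(Z\setminus B^\circ,Y,X')$ is a cover of $Z$ with defect at most $5e^{-D}$.*

*(c) Every $v\in X'$ satisfies $\psi_v>\psi_s$.*

*(d) Excluding the recursive call, the expected cost given $Z,s,\zeta$ is $\tilde O(\sum_{v\text{ touched}}\nu_t(v)\pi_v)$.*

*Proof.* Write $g=g_s^Z$. By (4), we have $y\le g$ and, on $Z$,
$$g-y\le\xi g+\theta_0\mathbf 1+F(g-y).$$
Lemma 1(b), with $K=1/\eta$, gives
$$g/2-e^{-\zeta-D}/4\le y\le g .$$
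This proves (a), and shows that $g<e^{-\zeta-D}$ on $Z\setminus B$.

By Lemma 3(a) with $h=4e^\zeta g$, the cover $(Z\setminus B^\circ,B)$ of $Z$ has defect at most $4e^{-D}$. With $h=u$, the cover $(Y,X')$ of $B$ has defect at most $e^{-D}$. Lemma 3(b) gives (b).

Applying (6) on $Z\setminus\{s\}$, we obtain $g\le\psi/(\eta\psi_s)$. Hence
$$\min_B\psi\ge(\eta/4)e^{-\Delta-D}\psi_s\ge e^{-\Delta-2D}\psi_s .$$
If $v\in B$ and $\psi_v\le\psi_s$, then (8) gives $u_v\le e^{-D}$. This proves (c).

In step 2, only the rows of $s$ have nonzero rewards. So all other data can be initialized when first needed. We use the stored columns of $F$ and skip the rows of states outside $Z$. Since $\theta_0/4\ge e^{-\zeta-2D}$, the sum (5) involves only touched states. In step 4, we have $L=\tilde O(1)$, because $\Delta+3D=\tilde O(2^t)$. Storing $X'$ is charged to its states, which are touched. This proves (d). ∎

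By (a) and (c), the pivot belongs neither to the next set $Z$ nor to $X'$. So the algorithm terminates. The next lemma shows that it behaves like quicksort.

**Lemma 6.** *During Sort$_t(S)$, including recursive calls, each state is touched at most $5\ell$ times in expectation.*

*Proof.* Fix $v$. For $Z\ni v$, define
$$q_s^Z=\min\{1,g_s^Z(v)\}^\kappa,\qquad\Phi(Z)=\sum_{s\in Z}q_s^Z .$$
Then $1\le\Phi(Z)\le n$, and $\Phi$ is nondecreasing in $Z$. Put $\Gamma=e^\omega/(1-\omega)$, so that $\Gamma^\ell\le5/4$.

Consider a call with argument $X\ni v$, and an iteration of this call in which $v\in Z$. Condition on the past. Given the pivot $s$, the law of $\zeta$ and Lemma 5(a) give
$$\Pr(v\in B^\circ\mid s)\ge q_s^Z-\omega/n,\qquad\Pr(v\text{ is touched}\mid s)\le e^\omega q_s^Z .$$
Let $p$ be the probability that this iteration removes $v$ from $Z$. Since $\Phi(Z)\ge1$, we have $p\ge(1-\omega)\Phi(Z)/|Z|$. Thus $v$ is touched with probability at most $\Gamma p$.

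If $v\in X'$, then $v$ is touched. Moreover, Lemma 5(c) gives
$$\Phi(X')\le\sum_{s'\in Z:\ \psi_{s'}>\psi_s}q_{s'}^Z .$$
Counting $\Phi(X')$ as zero when $v\notin X'$, we obtain
$$\mathbb E\,\Phi(X')\le\frac{e^\omega}{|Z|}\sum_{\substack{s,s'\in Z\\ \psi_{s'}>\psi_s}}q_s^Zq_{s'}^Z\le\frac{e^\omega\Phi(Z)^2}{2|Z|}\le\frac\Gamma2\,\Phi(X)\,p .$$

The state $v$ is removed exactly once during the call. So the sum of the conditional probabilities $p$ over its iterations has expectation one. In expectation, the call therefore touches $v$ at most $\Gamma$ times and has at most $\Gamma$ children containing $v$. The expected sum of $\Phi$ over these children is at most $(\Gamma/2)\Phi(X)$.

By induction, and since $\Phi\ge1$, the expected number of calls at depth $h$ containing $v$ is at most
$$\min\{\Gamma^h,\ n(\Gamma/2)^h\}.$$
Use the first bound for $h\le\ell$ and the second for $h>\ell$. The sum over $h$ is at most $\frac54(\ell+1)+\frac{25}{24}\le4\ell$. Multiplying by $\Gamma\le5/4$ gives the claim. ∎

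**Proposition 2.** *Under Assumption 1, a vector $u\gg0$ with $F(u)\le e^{-\alpha/4}u$ can be computed in expected time $\tilde O(\mathcal W(1+1/\alpha))$.*

*Proof.* For $t=0,\dots,t^\star-1$, run Sort$_t(S)$, restarting it whenever it draws more than $10n\ell$ pivots. Every pivot is touched. By Lemma 6 and Markov's inequality, each attempt succeeds with probability at least $1/2$.

By Lemmas 3(b) and 5(b), the resulting list has defect at most
$$50n\ell e^{-D}\le\exp(-2^{t+1}).$$
Its certificates have rate $\beta_t$ by (7). It is therefore a $(t+1)$-cover $\mathcal C_{t+1}$.

Each occurrence of $v$ in this cover comes from an iteration touching $v$. Hence $\mathbb E[\nu_{t+1}(v)\mid\mathcal C_t]\le10\ell$. This bound does not depend on $\mathcal C_t$, so the overlaps do not accumulate from one level to the next. By Lemmas 5(d) and 6, the expected cost of a level, given $\mathcal C_t$, is $\tilde O(\sum_v\nu_t(v)\pi_v)$. Its unconditional expectation is thus $\tilde O(\mathcal W(1/\eta))$.

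Finally, compute $u=\text{Trap}_{t^\star}(S,\Lambda^\star)$, which takes $O(1)$ sweeps. By (8) and Lemma 2, $u<1$ at every state. By (7), $F(u)\le e^{-\beta_{t^\star}}u\le e^{-\alpha/4}u$. Since $t^\star=\tilde O(1)$ and $1/\eta=\tilde O(1+1/\alpha)$, the time bound follows. ∎

## V. Nearly linear time algorithms for general discount and ergodic problems

### A. Computing the optimal norm

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. In time*
$$\tilde O\big(\min\{m/\epsilon,\ m+|E|/\epsilon^2\}\big),$$
*one can compute $\lambda>0$ and $\psi\gg0$ such that $T^{\max}(\psi)\le\lambda\psi$. With probability at least $1-\delta$,*
$$\lambda\le(1+\epsilon)\max\{\operatorname{cw}(T^{\max}),\ e^{-U}\}.$$

The term $e^{-U}$ only handles degenerate inputs. Choose $U$ so that all nonzero coefficients are at least $e^{-U}$. Then either $\operatorname{cw}(T^{\max})\ge e^{-U}$, or the transition graph is acyclic and $\operatorname{cw}(T^{\max})=0$.

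*Proof.* Let $\lambda^\circ$ be the maximum in the statement. We maintain $\lambda$, $\psi$ and a number $G$ such that
$$T^{\max}(\psi)\le\lambda\psi,\qquad\ln(\lambda/\lambda^\circ)\le G .$$
Initially, $\psi=\mathbf 1$, $\lambda=ne^U$ and $G=2U+\ln n$.

Put $\alpha=G/3$ and
$$F(x)=e^{-\alpha/8}\lambda^{-1}\psi^{-1}T^{\max}(\psi x).$$
Run the algorithm of Proposition 2 on $F$, stopping it at twice its expected time bound, and check its output directly. Make $O(\log(Q/\delta))$ independent attempts, where $Q=O(\log((U+\ln n)/\epsilon))$ bounds the number of rounds.

If an attempt gives a valid vector $u$, replace $\psi$ by $\psi u$ and $\lambda$ by $\lambda e^{-\alpha/8}$. The second invariant then holds with $23G/24$ in place of $G$.

If $\operatorname{cw}(T^{\max})\le\lambda e^{-2\alpha}$, then Assumption 1 holds, and all attempts fail with probability at most $\delta/Q$. Outside this event, the failure of all attempts implies $\ln(\lambda/\lambda^\circ)\le2\alpha=2G/3$.

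In both cases, replace $G$ by $23G/24$. Stop when $G\le\ln(1+\epsilon)$. Every round has $\alpha=\Omega(\epsilon)$, which gives the time bound. A union bound over the rounds gives the probability. ∎

### B. Solving games with general discount factor

A policy is *greedy* for $v$ if it selects actions attaining the minima, or the maxima, in $T(v)$.

**Theorem 2.** *Suppose that $\operatorname{cw}(T^{\max})=1-1/K<1$, and let $\epsilon\in(0,1)$. Without knowing $K$, one can compute in expected time $\tilde O(\mathcal W(K))$ a vector $v$ such that*
$$v^\star-\epsilon R\varphi^\star\le v\le v^\star .$$
*The greedy policies for $v$ guarantee the value to each player, up to $\epsilon R\varphi_i^\star$ from every state $i$. The dependence on $1/\epsilon$ is polylogarithmic.*

The entrywise scale $R\varphi^\star$ is the a priori bound on $|v^\star|$. Its entries may differ by exponential factors.

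*Proof.* Write $F=T^{\max}$. For $K'=2,4,8,\dots$, apply Theorem 1 with accuracy $\eta=1/(2K')$ and failure probability $1/16$. Stop when it returns $\lambda\le1-\eta$. Once $K'\ge K$, each trial succeeds with probability at least $15/16$. Since $\mathcal W(2K')\le4\mathcal W(K')$, it suffices to bound all costs by $\tilde O(\mathcal W(1/\eta))$. We now have $F(\psi)\le(1-\eta)\psi$, so Solve is available after an h-transform.

First apply it to $y\mapsto(1+\xi)(\mathbf 1+F(y))$, with $\xi=\eta/(2n)$ and $\theta_0=0$. By (4), the output $\varphi$ satisfies
$$\mathbf 1+F(\varphi)\le\varphi\le\mathbf 1+F(\varphi)+\xi\varphi .$$
Lemma 1(a) gives $\varphi^\star\le\varphi$. Lemma 1(b), applied to $d=\varphi-\varphi^\star$ and $w=\xi\varphi$, gives $\varphi\le2\varphi^\star$.

Next consider $y\mapsto T(y-R\varphi)+R\varphi$. For $k\in E_i$, its reward is $r_k+R(\varphi_i-M_k\varphi)\ge0$. Its fixed point is $v^\star+R\varphi\le2R\varphi$. Apply Solve with $\xi=\epsilon\eta/(4n)$ and $\theta_0=0$, and put $v=y-R\varphi$. Then
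$$0\le T(v)-v\le2\xi R\varphi .$$
Both parts of Lemma 1 yield
$$0\le v^\star-v\le2(n/\eta)\xi R\varphi\le\epsilon R\varphi^\star .$$

Fixing a greedy policy for either player gives an operator with the same value at $v$. By the same argument, its fixed point also lies between $v$ and $v+\epsilon R\varphi^\star$. This fixed point is the payoff guaranteed by the policy. ∎

### C. Solving the ergodic problem

The h-transform by hitting times used in [1] produces discount factors as large as $1-1/H$. We instead keep the deflated matrices and search for the mean payoff by bisection. The parametrized problem below is the one used by Bertsekas [20] in the one-player case.

**Theorem 3.** *Consider a mean payoff game with a given renewal state $c$, and let*
$$K=\Big(1-\max_{\sigma,\tau}\rho\big(P_{(c)}^{\sigma\tau}\big)\Big)^{-1},$$
*where $P_{(c)}^{\sigma\tau}$ is the transition matrix with column $c$ replaced by zero. For $\epsilon\in(0,1)$, one can compute in expected time $\tilde O(\mathcal W(K))$ a pair $(\chi,v)$ such that*
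$$|\chi-\chi^\star|\le\epsilon R,\qquad\|v-v^\star\|_\infty\le\epsilon R .$$
*The greedy policies for $v$ are $\epsilon R$-optimal for the mean payoff. The dependence on $1/\epsilon$ is polylogarithmic.*

*Proof.* We may assume $R>0$ and take $U=1$. For $\chi\in[-R,R]$, let $w^\chi$ be the value of the game with column $c$ deleted and with rewards $r_k-\chi$. By (2), $w^{\chi^\star}=v^\star$, so $w_c^{\chi^\star}=0$.

For $\chi\le\chi'$, Lemma 1(a) gives $w^\chi\ge w^{\chi'}$. Substituting this into the fixed point equations, and using (1), we get
$$(\chi'-\chi)\mathbf 1\le w^\chi-w^{\chi'}\le(\chi'-\chi)\varphi^\star.\tag{9}$$

Compute $\varphi$ as in Theorem 2. By (3), $H\le\|\varphi\|_\infty\le2nK$. Put $\epsilon_1=\epsilon R/(6\|\varphi\|_\infty)$. Theorem 2 evaluates any $w^\chi$ within $\epsilon_1$ in the sup-norm, in expected time $\tilde O(\mathcal W(K))$.

Bisect $[-R,R]$ according to the sign of the computed entry at $c$. By (9), a positive entry implies $\chi^\star\ge\chi-\epsilon_1$, and a nonpositive entry implies $\chi^\star\le\chi+\epsilon_1$. After $O(\log(R/\epsilon_1))$ steps, we obtain $|\chi-\chi^\star|\le2\epsilon_1$. A last evaluation gives $v$ with
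$$\|v-v^\star\|_\infty\le(1+2H)\epsilon_1\le\epsilon R/2 .$$

The undiscounted operator $T$ is nonexpansive, so $\|T(v)-v-\chi^\star\mathbf 1\|_\infty\le\epsilon R$. Iterating this inequality with either greedy policy fixed shows that the policy is $\epsilon R$-optimal. ∎

## VI. Comparison with alternative approaches

### A. An example with a drift: large hitting times and a constant gap

Suppose the states carry unknown levels $h(i)\in\mathbb N$, and $c$ is the only state of level zero. From $i\ne c$, every action leads to level $h(i)-1$ with probability at least $2/3$, and otherwise to a level at most $h(i)+1$. The transitions from $c$ are arbitrary.

Take $\psi_i=2^{h(i)/2}$ for $i\ne c$, and take $\psi_c$ large enough. Then $F_{(c)}(\psi)\le(2\sqrt2/3)\psi$, so $K\le18$. Theorem 3 solves the game in expected time $\tilde O(m)$, without being given the levels.

If there are $\Omega(n)$ levels and no transition descends by more than one level, then $H=\Omega(n)$. The bound $\tilde O(mH)$ is then at least of order $mn$, and the bounds of [1] are larger still. The transition graph may be strongly connected, so processing its components in topological order does not help.

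### B. The max-plus case

Consider a digraph with integer lengths $|l_{ij}|\le W$ and no negative cycle. Add a loop of length zero at each vertex. To each arc $(i,j)$, associate an action at $i$ whose only nonzero coefficient is $\exp(-2nl_{ij})$, in column $j$. Then $\operatorname{cw}(T^{\max})=1$, and we can take $U=2nW$.

Theorem 1 with $\epsilon=1/2$ gives, with high probability,
$$2nl_{ij}+1+\ln\psi_i-\ln\psi_j\ge0$$
on every arc. Dijkstra's algorithm with these reduced lengths finds shortest paths for $l$, since a simple path has fewer than $n$ arcs. In our model of computation, Theorem 1 thus contains the nearly linear bound of [11]. It extends that bound to operators in which maxima and sums occur together.

### C. Limitations

Our algorithms read the whole input, so they do not replace the sampling bounds of [1] when $H$ is small. The logarithmic factors are large, and we have not analyzed rounding errors. In Theorem 1, the upper bound $\lambda$ is always certified by $\psi$, but its near optimality holds only with high probability, and no policy maximizing the spectral radius is returned. We do not obtain a polylogarithmic dependence on $1/\epsilon$ in that theorem, nor a bound in terms of $\min_\sigma\max_\tau\rho(M^{\sigma\tau})$.
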